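# The $p$-facility location problem on a tree with uphill and downhill travel costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each customer in a $p$-facility location problem with site-dependent fixed costs pays one rate for uphill travel and another for downhill travel. On the line this problem is solvable in polynomial time. We show that on trees its complexity is governed by the spread $R$, the quotient of the largest and the smallest uphill-to-downhill rate ratio among the customers. The problem is NP-hard on stars for every fixed bound on $R$ above 1. With no bound on $R$, it has no polynomial-time constant-factor approximation unless P = NP. On any tree we compute a $(1+\varepsilon)$-approximation in time $(2R)^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input length. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to the factor $\log(1/\varepsilon)$.

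*Keywords:* Facility location; Trees; Approximation schemes; Computational complexity

## 1. Introduction

Hsu, Lowe and Tamir [9] solved the $p$-facility location problem on the line for unimodal service costs. They were motivated by costs that depend on the direction of travel, as they do on a slope. When costs depend on distance alone, polynomial solvability extends from the line [8] to trees [10, 16]. We ask whether it also extends for the simplest direction-dependent costs, where each customer has one uphill rate and one downhill rate.

The answer depends on how much the customers disagree about the relative price of climbing, which we measure by the spread $R$. If $R=1$, the problem is polynomially solvable. Arbitrarily slight disagreement makes it NP-hard on a star, and unlimited disagreement makes it NP-hard to approximate within any constant factor.

Our main result is an approximation scheme for all trees whose running time, for fixed $\varepsilon$, is polynomial in $R$ and the input length. In particular, it is a polynomial-time scheme when the rates are polynomially bounded positive integers. The exponent of $R$ is $O(\varepsilon^{-1/2}\log(1/\varepsilon))$, and we show that $\Omega(\varepsilon^{-1/2})$ is necessary under the Gap Exponential Time Hypothesis. Finally, we solve the case of $k$ distinct ratios exactly, by an algorithm whose exponent $O(k)$ is optimal under the Exponential Time Hypothesis (ETH).

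## 2. The model

We are given a tree with $n$ nodes. An edge traversed from $u$ to $v$ has an uphill length $U(u,v)\geq0$ and a downhill length $D(u,v)\geq0$, where $U(u,v)=D(v,u)$. For arbitrary nodes $u$ and $j$, let $U(u,j)$ and $D(u,j)$ be the totals along the path from $u$ to $j$.

Customer $i$ is located at a node $v_i$, which may hold several customers, and has rates $a_i,b_i>0$. Service from node $j$ costs

$$c_{ij}=a_iU(v_i,j)+b_iD(v_i,j).$$

Opening a facility at $j$ costs $f_j\in[0,\infty]$, and $j$ is a *site* if $f_j$ is finite. We seek a nonempty set $X$ of at most $p$ sites that minimizes

$$F(X)=\sum_{j\in X}f_j+\sum_i\min_{j\in X}c_{ij}.$$

We assume that there is at least one customer and one site. The finite data are rational, and $L$ is the binary length of the input. The *ratio* of customer $i$ is $a_i/b_i$. The *spread* $R$ is the largest ratio divided by the smallest.

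The cost $c_{ij}$ cannot decrease as $j$ moves away from $v_i$. On a path the problem is therefore covered by [9]. Chen and Xu [5] have recently given fast algorithms on the line for piecewise-linear unimodal costs. On a tree, the case $a_i=b_i$ is covered by Tamir [16].

The closest negative result that we know is due to Peters et al. [14]. In the language of committee elections, they prove NP-hardness for costs that are unimodal on a tree, and they give a polynomial algorithm when the number of leaves is bounded. Their customers supply complete rankings of the sites. Ours supply two numbers each, and all travel over the same terrain. We know of no earlier study of this model on trees.

## 3. Lower bounds

Let $\tau(G)$ be the size of a smallest node cover of a graph $G$. The Gap Exponential Time Hypothesis (Gap-ETH) [6, 11] concerns distinguishing satisfiable 3-CNF formulas from those in which every assignment violates some fixed fraction of the clauses. It asserts that this requires time exponential in the number of clauses. By the linear-size reductions of [12], it implies the following statement, which is the form we use.

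(H) There are constants $\alpha,\eta>0$ such that no $O(2^{\eta M})$-time algorithm estimates $\tau(G)$ within an additive error $\alpha M$ for all graphs $G$ with $M$ edges.

**Theorem 1.** *The following hold for instances on a star whose center is not a site.*

(a) *For every fixed $R_0>1$, the problem with $R\leq R_0$ is NP-hard. Under Gap-ETH it has no approximation scheme with running time $2^{o(1/\sqrt\varepsilon)}L^{O(1)}$.*

(b) *Under Gap-ETH there are constants $\gamma,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm finds a $(1+\varepsilon)$-approximation in time $R^{\gamma/\sqrt\varepsilon}L^{O(1)}$.*

(c) *If $R$ is unrestricted, approximation within a factor $2^n$ is NP-hard.*

**Proof.** As noted in [9], Node Cover arises when every customer accepts only two sites. We produce this situation with linear costs.

Let $G$ have $M\geq1$ edges and no isolated nodes. Replace its $l$th edge $\{g,h\}$ by a path $g,\,4l-1,\,4l+1,\,h$, whose two new nodes are named by these integers. The resulting graph $G'$ satisfies $\tau(G')=\tau(G)+M\leq2M$ [15]. The nodes of $G'$ will be the leaves of the star.

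Fix a rational $q>1$, and put

$$\phi(d)=q^d+q^{-d},\qquad \lambda=\phi(2)-\phi(0)=(q-q^{-1})^2\geq(q-1)^2.$$

The edge from the center to a numbered leaf $t$ has uphill length $q^{-t}$ and downhill length $q^t$. The nodes of $G$ are called *hilltops*. The edge from the center to a hilltop has uphill length $\phi(3)$ and downhill length $0$.

A customer of *type* $t'$ has rates $a=q^{t'}$ and $b=q^{-t'}$. Starting from the center, this customer pays $\phi(|t-t'|)$ to reach leaf $t$, and at least $\phi(3)$ to reach a hilltop. We create one customer $i$, with a *base cost* $B_i$, for each edge of $G'$.

- For the edge $\{4l-1,4l+1\}$, the customer is at the center and has type $4l$. Put $B_i=\phi(1)$.
- For an edge $\{g,t\}$ with $g$ a hilltop, the customer is at $g$ and has type $t$. Put $B_i=\phi(3)q^{-t}+2$. Since $t\geq3$, we have $B_i\leq4$.

Thus $R\leq q^{8M}$, and $B=\sum_iB_i$ is at most $(8+\phi(1))M$.

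A customer pays exactly $B_i$ at a numbered end of its own edge, and $0$ at a hilltop end. Every other site costs it at least $B_i+\lambda$. For customers at the center this uses $\phi(3)-\phi(1)=\lambda\phi(1)\geq\lambda$.

For (a) and (b), let $q=1+\delta$ with $0<\delta\leq1$, and let $p=n$. Give each numbered leaf the fixed cost $\lambda$. Give each hilltop the fixed cost $\lambda$ plus the base costs of the customers located there. If $X$ leaves $\nu$ edges of $G'$ uncovered, then

$$F(X)\geq B+\lambda(|X|+\nu),$$

with equality when $\nu=0$. Since $|X|+\nu\geq\tau(G')$, the optimal value is $B+\lambda\tau(G')\leq15M$. A $(1+\varepsilon)$-approximate solution $X$ therefore satisfies

$$0\leq\frac{F(X)-B}{\lambda}-M-\tau(G)\leq\frac{15\varepsilon M}{\delta^2}.\tag{1}$$

Moreover, $R\leq\exp(8M\delta)$.

For (a), take $\delta=1/(cM)$, where $c$ is a positive integer with $\exp(8/c)\leq R_0$. The instance has polynomial length, and its optimal value determines $\tau(G)$. For the second assertion take $\varepsilon=\alpha\delta^2/15$. Then $1/\sqrt\varepsilon=O(M)$, so by (1) a scheme with the stated running time contradicts (H).

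For (b), let $\varepsilon_0=\alpha/60$, and choose a rational $\delta$ between $\sqrt{15\varepsilon/\alpha}$ and twice this number. The error in (1) is at most $\alpha M$, and

$$R^{\gamma/\sqrt\varepsilon}\leq\exp\bigl(16\gamma M\sqrt{15/\alpha}\bigr).$$

For a small enough $\gamma$, independent of $\varepsilon$, the right-hand side is at most $2^{\eta M/2}$. Again (H) applies.

For (c), make all leaves free of fixed cost, and take $q=2^{n+3}M$ and $p=\kappa+M$. If $\tau(G)\leq\kappa$, the optimal value is at most $B\leq3qM$. Otherwise every solution leaves an edge of $G'$ uncovered and costs at least $\lambda\geq q^2/2$. The quotient of these bounds exceeds $2^n$. □

## 4. The algorithm

**Theorem 2.** *For every tree and every $0<\varepsilon\leq1/2$, a solution of cost at most $1+\varepsilon$ times the optimum can be found in time*

$$(2R)^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}L^{O(1)}.$$

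Imagine a sign at each end of every edge, listing a few of the open facilities that lie ahead. Once listed, a facility must appear on every later sign on the way to it. We show that short lists suffice for all customers at once. We then replace facilities by rounded travel lengths, and find the best signs by dynamic programming. In both steps the difficulty is to keep errors from accumulating along long paths. We obtain the factor $(1+\varepsilon)^4$, which suffices after dividing $\varepsilon$ by 8.

Let $\rho$ be the smallest ratio, and define

$$z(u,j)=\bigl(\rho U(u,j)+D(u,j),\ R\rho U(u,j)+D(u,j)\bigr).$$

Then $c_{ij}=w_i\cdot z(v_i,j)$ for some vector $w_i\geq0$. Every vector $z(u,j)=(x,y)$ satisfies

$$0\leq x\leq y\leq Rx.\tag{2}$$

By scaling $z$, and scaling the $w_i$ inversely, we may assume that $z$ is integral. Vectors are compared coordinatewise, and an *antichain* is a set of pairwise incomparable vectors. By adding edges of length zero and nodes that are not sites, we may also assume that all degrees are at most 3.

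An *arc* $e=(u,v)$ is an edge with a direction of travel. Its *successors* are the arcs $(v,t)$ with $t\neq u$. A node is *beyond* $e$ if the path to it from $u$ begins with $e$. Fix a root $r$. Arcs are of two *kinds*, inward (toward $r$) and outward, and every path consists of inward arcs followed by outward arcs.

The *origin* of $e=(u,v)$ is $o_e=z(r,u)$ if $e$ is outward, and $o_e=-z(u,r)$ if $e$ is inward. The *position* at $e$ of a node $j$ beyond $e$ is $o_e+z(u,j)$. If $e'$ is a successor of the same kind as $e$, then

$$o_{e'}=o_e+z(u,v)\geq o_e.\tag{3}$$

In that case a node beyond $e'$ has the same position at $e$ and at $e'$.

We use grids of Whitney type, which become coarser away from the origin. Let $o$ be an integer and $0<\theta\leq1$. Call a dyadic interval $I=\{a2^h,\ldots,(a+1)2^h-1\}$ *admissible* if $|I|-1\leq\theta(\min I-o)$. The maximal admissible intervals, called *cells*, partition the integers $g\geq o$. They have three properties.

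- (G1) If $o$ is decreased, each old cell is contained in a new cell.
- (G2) The cell containing $g$ has at most $1+\theta(g-o)$ elements.
- (G3) For $d,\Gamma\geq1$, only $O(\theta^{-1}\log2\Gamma)$ cells meet $[o+d,o+\Gamma d]$.

The first two are immediate. For the third, let a cell $I$ contain $g$. The dyadic interval of size $2|I|$ containing $I$ is not admissible, so $2|I|>\theta(g-2|I|-o)$. Hence $|I|>\theta(g-o)/4$, and each range $[o+d,o+2d]$ meets $O(1/\theta)$ cells.

A *$\theta$-box* of an arc $e$ is a product of two cells, formed with respect to the two coordinates of $o_e$.

The next lemma is a variant of Dudley's approximation of convex sets [7], as used for $\varepsilon$-kernels in [2, 3]. Keeping the minimizers of fixed convex functions allows repeated merging within a common frame, as in [1]. Charging changes of frame to a geometric series is an idea from [3]. Our variant bounds the error by a geometric mean, so that the series converges even when only one side of a box grows.

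**Lemma 1.** *For every integer $K\geq1$ there are $2K+2$ functions on $[0,1]^2$, called tests, with the following property. For every $w=(w_1,w_2)\geq0$ and $g\in[0,1]^2$ there is a test $T$ such that all $g'\in[0,1]^2$ with $T(g')\leq T(g)$ satisfy*

$$w\cdot(g'-g)\leq128K^{-2}\sqrt{w_1w_2}.$$

**Proof.** For $h=0,\ldots,K$, let $\sigma_h=(h/K)^4$ and

$$T_h(x,y)=y+\sigma_h(1+x)^2/2.$$

The tests are these functions and their images under exchange of the coordinates. The case $w=0$ is trivial, so by symmetry and scaling we may take $w=(m,1)$ with $0\leq m\leq1$. Write $g=(x,y)$, $g'=(x+\Delta,y')$ and $\mu=m/(1+x)$.

If $\mu<K^{-4}$, use $T_0$. Then $y'\leq y$, and $w\cdot(g'-g)\leq m\leq K^{-2}\sqrt{2m}$.

Otherwise use $T_h$ with $h=\lceil K\mu^{1/4}\rceil$. We have $1\leq h\leq K$, $h\leq2Km^{1/4}$ and $0\leq\sigma_h-\mu\leq4h^3/K^4$. The inequality $T_h(g')\leq T_h(g)$ gives

$$m\Delta+y'-y\leq(\mu-\sigma_h)(1+x)\Delta-\frac{\sigma_h\Delta^2}{2}\leq\frac{2(\sigma_h-\mu)^2}{\sigma_h}\leq\frac{32h^2}{K^4}\leq\frac{128\sqrt m}{K^2},$$

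where the second step maximizes over $\Delta$. □

We can now construct the signs. Put $s=\lceil c\,\varepsilon^{-1/2}\log2R\rceil$, where $c$ is a sufficiently large absolute constant.

**Lemma 2.** *Let $X$ be a set of sites, and let $X(e)$ consist of its members beyond $e$. There are sets $S(e)\subseteq X(e)$ of size at most $s$ such that, for every arc $e=(u,v)$:*

(i) *each member of $S(e)$ is $v$ or belongs to $S(e')$ for a successor $e'$ of $e$;*

(ii) *for every $w\geq0$ and $j\in X(e)$, some $j'\in S(e)$ satisfies $w\cdot z(u,j')\leq(1+\varepsilon)^2\,w\cdot z(u,j)$.*

**Proof.** In this proof a box is a $1$-box, and $K=\lceil21/\sqrt\varepsilon\rceil$. Suppose that the sides of a box have $h_1$ and $h_2$ elements. We map it into the unit square by subtracting its lower corner and dividing the coordinates by $h_1$ and $h_2$. This transfers the tests to the box, and the error bound of Lemma 1 becomes

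$$128K^{-2}\sqrt{w_1h_1w_2h_2}.\tag{4}$$

Process each arc $e=(u,v)$ after its successors. Its *candidates* are the members of $X\cap\{v\}$ and of the sets $S(e')$ of its successors. Its *pool* $P(e)$ is the union of $X\cap\{v\}$, the pools $P(e')$ of successors of the same kind, and the sets $S(e')$ of successors of the other kind.

Call a box of $e$ *active* if it contains a minimal element of the set of positions of $P(e)$. For each active box and each test, put into $S(e)$ one candidate that minimizes the test among the candidates positioned in that box, if there are any. Then (i) holds.

The minimal vectors $z(u,j)$, $j\in P(e)$, form an antichain. If it has at least two members, let $d\geq1$ be its least first coordinate. The member with this coordinate has the largest second coordinate, so by (2) all coordinates lie in $[d,Rd]$. By (G3), $O(\log2R)$ cells are involved in each coordinate. Along the antichain one coordinate increases while the other decreases, so only $O(\log2R)$ boxes are active. Hence $|S(e)|\leq s$.

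We claim that, whenever $P(e)\neq\emptyset$ and $w\geq0$,

$$\min_{j\in S(e)}w\cdot z(u,j)\leq(1+\varepsilon)\min_{j\in P(e)}w\cdot z(u,j).\tag{5}$$

Choose a minimizer $j^*$ on the right whose position is minimal in the pool. By the definition of pools, there are arcs $e_0,\ldots,e_t=e$ of one kind, each a successor of the next, such that $j^*$ is a candidate at $e_0$ and belongs to every $P(e_l)$. These pools are contained in $P(e)$, and positions agree by (3). Therefore the box $Q_l$ of $e_l$ containing the position of $j^*$ is active. By (G1), $Q_0\subseteq\cdots\subseteq Q_t$.

Divide this sequence into maximal runs of equal boxes. Suppose that at the start of a run we have a candidate $j$ positioned in its box. For the first run, take $j=j^*$. Choose the test given by Lemma 1 for $w$ and the position of $j$. The site selected for this test at one arc is a candidate at the next, so the test value never increases during the run. The site selected at the end of the run is thus worse than $j$, as measured by $w$, by at most (4). It is a candidate in the box of the next run, and we continue with it.

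From one run to the next, $h_1h_2$ at least doubles. If $h_1,h_2$ now refer to $Q_t$, the total loss is at most

$$\frac{128}{1-2^{-1/2}}K^{-2}\sqrt{w_1h_1w_2h_2}\leq\varepsilon\,\frac{w_1h_1+w_2h_2}{2}.$$

If $z(u,j^*)\neq0$, both its coordinates are at least 1, and (G2) gives $(h_1,h_2)\leq2z(u,j^*)$. If $z(u,j^*)=0$, all the boxes $Q_l$ are a single point and there is no loss. This proves (5).

For outward arcs, $P(e)=X(e)$, so (ii) holds with the factor $1+\varepsilon$. Let $e$ be inward and $j\in X(e)$. If the path from $u$ to $j$ has no outward arc, then $j\in P(e)$. Otherwise let $e'$ be its first outward arc. By the outward case, $S(e')\subseteq P(e)$ contains a site $j'$ with $w\cdot z(u,j')\leq(1+\varepsilon)\,w\cdot z(u,j)$. In both cases (5) gives (ii). □

Enumerating lists of $s$ sites would take about $n^s$ steps. We avoid this by rounding, in the manner of approximate Pareto sets [13]. For an integral vector $y\geq0$, let $\lceil y\rceil_e$ be the upper corner of the $\varepsilon$-box of $e$ containing $o_e+y$, minus $o_e$. By (G2),

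$$y\leq\lceil y\rceil_e\leq(1+\varepsilon)y.$$

Define the *label* of a site $j$ beyond $e=(u,v)$ by

$$\ell_e(j)=\begin{cases}\lceil z(u,v)\rceil_e&\text{if }j=v,\\ \lceil z(u,v)+\ell_{e'}(j)\rceil_e&\text{if }j\text{ is beyond the successor }e'.\end{cases}$$

Labels do not depend on $X$. A *state* of $e$ is an antichain, possibly empty, of at most $s$ labels of $e$.

**Lemma 3.** *We have $z(u,j)\leq\ell_e(j)\leq(1+\varepsilon)^2z(u,j)$. Each arc has at most $n(2R)^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ states, and they can be listed in time polynomial in this bound and $L$.*

**Proof.** Let $e'$ be a successor of $e=(u,v)$ of the same kind. The points $o_{e'}+y$ and $o_{e'}+\lceil y\rceil_{e'}$ lie in one $\varepsilon$-box of $e'$, and hence in one $\varepsilon$-box of $e$. By (3),

$$\bigl\lceil z(u,v)+\lceil y\rceil_{e'}\bigr\rceil_e=\lceil z(u,v)+y\rceil_e.$$

Thus all the roundings along a stretch of one kind amount to a single rounding. A path has at most two such stretches, which proves the first assertion.

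By this assertion and (2), a label $(x,y)$ satisfies $x\leq3y$ and $y\leq3Rx$. Consider a state with at least two members, and fix its member $(x_0,y_0)$ with least first coordinate. There are at most $n$ choices. All coordinates in the state are positive integers in $[x_0/3,9Rx_0]$.

Each cell supplies at most one coordinate value. By (G3), each coordinate therefore ranges over at most $W$ known values, where we may take $s\leq W=O(s\varepsilon^{-1/2})$. An antichain is determined by its set of first coordinates and its set of second coordinates. This leaves at most

$$\Bigl(\sum_{h\leq s}\binom Wh\Bigr)^2\leq(3W/s)^{2s}=2^{O(s\log(1/\varepsilon))}$$

possibilities, which can be enumerated directly. There are at most $n+1$ smaller states. □

**Proof of Theorem 2.** Consider the following auxiliary problem. Choose a set $X$ of at most $p$ sites, and a state $\Lambda(e)$ for every arc. For each $e=(u,v)$ and $\ell\in\Lambda(e)$, we require

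$$\ell\geq z(u,v)+\ell'\tag{6}$$

for some $\ell'$ that either belongs to the state of a successor of $e$, or is $0$ with $v\in X$. A customer $i$ is charged $0$ if $v_i\in X$. Otherwise it is charged the minimum of $w_i\cdot\ell$ over the labels in the states of arcs leaving $v_i$, or $\infty$ if there are none. We minimize the sum of fixed costs and charges.

By induction on (6), each $\ell\in\Lambda(e)$ is at least $z(u,j)$ for some $j\in X$. Hence every auxiliary solution has value at least $F(X)$.

Conversely, let $X$ be optimal for the location problem, and take the sets $S(e)$ of Lemma 2. Let $\Lambda(e)$ consist of the minimal elements of $\{\ell_e(j):j\in S(e)\}$. Condition (6) follows from Lemma 2(i), since each label of a member of $S(e')$ is at least some member of $\Lambda(e')$. By Lemmas 2(ii) and 3, the value of this solution is at most $(1+\varepsilon)^4F(X)$.

It remains to solve the auxiliary problem. Assign to each node $v$ its fixed cost, the charges of its customers, and conditions (6) for the arcs entering it. These involve only the decision to open $v$ and the states of the at most six arcs at $v$.

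Work from the leaves to the root. For each node $v$, each pair of states on the two arcs between $v$ and its parent, and each number of facilities in the subtree of $v$, record the least feasible cost in that subtree. An entry is found by trying the decision at $v$, the states on the arcs between $v$ and its children, and all divisions of the facilities among the children. At the root, take the best entry with at most $p$ facilities. The time is polynomial in $L$ and the number of states, so Lemma 3 completes the proof. □

**Remarks**

1. This section never uses the identity $U(u,v)=D(v,u)$. Theorem 2 holds for any two nonnegative additive attributes of directed edges, such as travel time and toll. The spread then measures how much the customers' values of time differ.
2. A factor $\log(1/\varepsilon)$ separates the exponents in Theorems 1(b) and 2. It arises only in counting states, and we do not know whether it can be removed.

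## 5. Special cases

When the customers fall into a few classes, for example by type of vehicle, the recursion gives an exact algorithm. This includes the case $R=1$.

**Theorem 3.** *If there are $k$ distinct ratios, the problem on a tree can be solved in time $n^{O(k)}L^{O(1)}$. Under ETH it cannot be solved in time $\psi(k)L^{o(k)}$ for any computable function $\psi$, even on stars whose center is not a site.*

**Proof.** Given $X$, let $S(e)$ contain the cheapest member of $X(e)$ for each ratio, with ties broken by a fixed order of the nodes. A site that is chosen for $e$ and lies beyond a successor $e'$ is also chosen for $e'$. Thus Lemma 2(i) holds, and no customer loses anything. Use the exact vectors $z(u,j)$ as labels, and sets of at most $k$ labels as states. There are at most $(n+1)^k$ states per arc, and the recursion of Section 4 is exact.

For the lower bound, recall that under ETH no algorithm decides in time $\psi(\kappa)N^{o(\kappa)}$ whether a graph on the nodes $0,\ldots,N-1$ has a clique of size $\kappa$ [4]. We use the customer types and hilltops of Section 3, with $q=2$ and $p=n$.

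For $g=1,\ldots,\kappa$ and $t=0,\ldots,N-1$, create a leaf $(g,t)$ in *group* $g$, with fixed cost 1. The edge to it from the center has

$$U=2^{-4g}\Bigl(1+\frac t{6N}\Bigr),\qquad D=2^{4g}\Bigl(1-\frac t{6N}\Bigr).$$

Starting from the center, a customer of type $4g\pm1$ pays $5/2\pm t/(4N)$ to reach $(g,t)$. It pays more than 6 to reach any hilltop or any leaf of another group.

Place one customer of each of these $2\kappa$ types at the center. The fixed costs of group $g$ and the service costs of its two customers total exactly 6 if one leaf of the group is open. Otherwise they total more than $13/2$. Below we add hilltops and nonnegative surcharges on the leaves, keeping the sum of all new fixed costs below $1/2$. Opening one leaf per group and all hilltops then costs less than $6\kappa+1/2$. Hence an optimal solution opens exactly one leaf $(g,t_g)$ in each group.

Fix $g<h$ and $\sigma\in\{1,-1\}$, and write $x=t_g+\sigma Nt_h$. Let $\omega>0$, and let $d$ be an integer in the range of $x$. Create a hilltop with two customers. The first has type $4g+1$, with both rates multiplied by $4N\omega$. The second has type $4h+\sigma$, with both rates multiplied by $4N^2\omega$.

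If this hilltop is closed, its customers pay $\omega(\beta+x)$ in total, where $\beta$ does not depend on $t_g$ or $t_h$. Give it the fixed cost $\omega(\beta+d)$, which is nonnegative because $d$ lies in the range of $x$. Opening it helps no other customer, so in an optimal solution it contributes $\omega\beta+\omega\min\{x,d\}$.

Every concave function on an interval of integers is an affine function plus a nonnegative combination of the functions $\min\{x,d\}$. With $O(N^2)$ hilltops we can therefore add any concave function of $x$ to the objective, up to an affine term.

Define $\chi(t+Nt')$ to be $0$ if $t$ and $t'$ are adjacent in the graph, and $1$ otherwise. The second differences of $\chi$ are at most 2, so $\chi(x)-x^2$ is concave. For a small $\zeta>0$, add $\zeta(\chi(x)-x^2)$ with $\sigma=1$, and add $-\zeta x^2$ with $\sigma=-1$. The cross terms cancel, and the sum is

$$\zeta\bigl(\chi(t_g+Nt_h)-2t_g^2-2N^2t_h^2\bigr).$$

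Do this for all $g<h$. Each term depending on a single $t_g$, including the affine terms, can be cancelled up to a constant by nonnegative surcharges on group $g$. All new fixed costs are proportional to $\zeta$, so a value of $\zeta$ of polynomial length keeps their sum below $1/2$.

The optimal value is now a known constant plus $\zeta\min\sum_{g<h}\chi(t_g+Nt_h)$. This minimum is zero exactly when the graph has a clique of size $\kappa$. The instance has polynomial length and only $2\kappa$ distinct ratios. □
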